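\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}[1]{\mathbb I\{#1\}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}

\title{A Depth-Width Law for Neural Collapse\\ in the Exact Posterior of Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In trained classifiers, within-class variability (NC1) is observed to shrink by a roughly constant factor per layer. Existing derivations of this law concern linear networks on structured data. We prove it for the exact Bayesian posterior of deep ReLU networks with the He prior, on any fixed set of distinct inputs with balanced binary labels. Depth $L$, width $N$ and the readout scale $\gamma$ enter through the single number $M=\gamma L^2/N$. At small observation noise, the last layer collapses if and only if $M\to\infty$, and then $\NC_1^{(l)}=M^{-4l/(5L)+o(1)}$ in layer $l$. The exponent does not depend on the data, and the depth may be as large as the width. With more classes and one-hot labels, the features in almost all layers concentrate on a plane, which rules out collapse to a simplex in those layers for four or more classes.
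\end{abstract}

\section{Introduction}
\label{sec:intro}

The features of a trained classifier tend to concentrate at their class means (NC1), and these means tend to form a regular simplex (NC2). These are the first two properties of neural collapse \citep{papyan}. Collapse builds up through the hidden layers \citep{rangamani}, and \citet{he} found empirically that it does so at a constant geometric rate. Two explanations of this law are available, both for linear networks. \citet{wang} prove it for nearly orthogonal inputs under assumptions on the trained weights. \citet{gawade}, whose work is our starting point, derive it from the maximum a posteriori (MAP) kernel equations of \citet{fischer} for an exchangeable input kernel, with a rate set by $L/N$. They leave open general inputs, nonlinear networks, and whether posterior samples obey such a law once depth and width are comparable. For nonlinear networks, collapse has been proved with unconstrained features \citep{sukenik23}, with a deep linear head \citep{jacot25}, for shallow networks on orthogonally separable data \citep{min}, and at global optima of certain regularized problems \citep{sukenik25,zangrando}. To our knowledge, none of these results gives a layerwise rate. The posterior itself has been computed exactly for linear networks \citep{hz23}, to first order in the effective depth for activations shaped to be almost linear \citep{hz24,hj}, and through a variational problem at fixed depth \citep{ptz}.

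We address the three open questions together. We study ordinary ReLU networks on arbitrary distinct inputs and work with the posterior itself, with no saddle-point or perturbative approximation. A deep ReLU prior maps all inputs to nearly the same direction. Fitting the labels therefore forces the network into a rare event, in which every layer slightly amplifies the features. We identify the cheapest such event and show that it produces collapse. Our contributions are:
\begin{itemize}[leftmargin=1.2em,itemsep=1pt,topsep=2pt]
\item a geometric law for NC1 in binary classification, with matching upper and lower bounds and the data-independent exponent $4/5$ (Theorem~\ref{thm:geometric}), and the sharp threshold $\gamma L^2\asymp N$ for collapse (Corollary~\ref{cor:scaling});
\item a proof that with more classes the features are planar in almost all layers, so that NC1 and NC2 cannot hold together in those layers for four or more classes (Theorem~\ref{thm:planar}).
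\end{itemize}

\section{The posterior of the feature kernels}
\label{sec:setup}

We fix $C\ge2$ classes of $n\ge2$ samples each and set $P=Cn$. The inputs $x_1,\dots,x_P\in\R^{d_{\rm in}}$ are pairwise distinct and otherwise arbitrary. The targets $Y_\alpha\in\R^{N_{\rm out}}$, which form the rows of $Y$, depend only on the class of $\alpha$ and are not all equal. With $H=I_P-\one\one^\top/P$, we call $\operatorname{rank}(HY)$ the \emph{label rank}. It equals $C-1$ for one-hot targets. It equals one for every binary problem, and for any number of classes encoded by a scalar.

The network has $L$ hidden layers of width $N$ and activation $\phi(h)=\max(h,0)$:
\[
z^{(1)}_\alpha=\phi(W^{(0)}x_\alpha+b^{(0)}),\qquad
z^{(l+1)}_\alpha=\phi(W^{(l)}z^{(l)}_\alpha+b^{(l)}),\qquad
f_\alpha=\gamma^{-1/2}W^{(L)}z^{(L)}_\alpha+b^{(L)} .
\]
The weights have independent centered Gaussian priors, of variance $g_0/d_{\rm in}>0$ in $W^{(0)}$ and of the He variance $2/N$ elsewhere. The hidden biases have independent $\mathcal N(0,g_b)$ priors with $g_b>0$. The readout bias $b^{(L)}$ has a flat prior, that is, no weight decay. The likelihood is Gaussian with variance $\kappa$. The standard parametrization is $\gamma=1$ and the mean-field parametrization is $\gamma=N$. Apart from the prior on $b^{(L)}$, this is the model of \citet{gawade} with a ReLU activation.

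The feature kernels are $K^{(0)}_{\alpha\beta}=(g_0/d_{\rm in})x_\alpha^\top x_\beta+g_b$ and $K^{(l)}_{\alpha\beta}=(2/N)z_\alpha^{(l)\top}z_\beta^{(l)}+g_b$. Let $P_B$ project onto the centered class indicators and let $P_W=H-P_B$. The ratio of within- to between-class variance in layer $l$ is \citep{kothapalli}
\[
\NC_1^{(l)}=\frac{\Tr\Sigma_W}{\Tr\Sigma_B}=\frac{\Tr(P_WK^{(l)})}{\Tr(P_BK^{(l)})}.
\]
We let $\NC_2^{(l)}$ be the Frobenius distance between the matrix of cosines of the centered class means and that of a regular simplex. Both quantities are set to $\infty$ when undefined.

Let the columns of $U$ be an orthonormal basis of $\one^\perp$, and put $\Sigma=U^\top(K^{(L)}/\gamma+\kappa I_P)U$. Integrating out the readout shows that the posterior $\Pi$ of the hidden layers has the following density with respect to the prior $\mathbb P$:
\begin{equation}
\frac{d\Pi}{d\mathbb P}=\frac1Z(\det\Sigma)^{-N_{\rm out}/2}e^{-\cH},
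\qquad
\cH=\tfrac12\Tr\big(Y^\top U\Sigma^{-1}U^\top Y\big).
\label{eq:posterior}
\end{equation}
The normalization $Z$ is the evidence. If $v_1,\dots,v_P$ have Gram matrix $K^{(L)}$, then $\cH$ is the optimal ridge cost,
\begin{equation}
2\cH=\min_{W,b}\Big\{\gamma\|W\|_F^2+\frac1\kappa\sum_\alpha|Y_\alpha-Wv_\alpha-b|^2\Big\}.
\label{eq:ridge}
\end{equation}

We put $M=\gamma L^2/N$. All limits are taken at fixed data, $g_0$ and $g_b$, along any sequence with
\begin{equation}
L\to\infty,\qquad L=O(N),\qquad \gamma\ge1,\qquad M\le L^{O(1)},\qquad N^{-O(1)}\le\kappa\le\frac1{\gamma L}.
\label{eq:regime}
\end{equation}
The upper bound on $\kappa$ is a small-noise condition: $1/(\gamma L)$ is the order of the prior variance of $f_\alpha-f_\beta$ at large width.

\section{Geometric law for deep ReLU networks with arbitrary inputs}
\label{sec:results}

\begin{theorem}[Geometric depth law]
\label{thm:geometric}
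Assume \eqref{eq:regime}, label rank one and $M\to\infty$. For every $\eta\in(0,1)$, with posterior probability tending to one,
\begin{equation}
M^{-\frac{4l}{5L}-\eta}\;\le\;\NC_1^{(l)}\;\le\;M^{-\frac{4l}{5L}+\eta}
\qquad\text{for all }\ \eta L\le l\le L .
\label{eq:law}
\end{equation}
\end{theorem}

The proof is in App.~\ref{app:geometric}, and its idea is as follows. Under the prior, squared distances between features decay like $1/l$, so fitting the labels costs $\cH\asymp\gamma L$. Each layer multiplies the squared feature norm by a random factor of mean $1$ and variance $5/N$ \citep{hn}. Multiplying it by $M$ over the whole depth therefore costs only $(N/10L)\log^2M$ in log-probability, and it lowers the ridge cost to $N/L$. The cheapest way to do so uses the same factor $M^{1/L}$ in every layer.

One fifth of the variance $5/N$ comes from the number of active neurons, which scales all directions alike. The other four fifths act only along the common direction of the features. Squared distances along this direction thus grow as $M^{l/L}$, and those transverse to it as $M^{l/(5L)}$. Amplifying a second direction would raise the cost by a constant factor. The label must therefore be written in the first one, that is, in the norm of the features. What remains within a class is of the transverse size, which gives the exponent $4/5$.

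\begin{corollary}[Depth--width law]
\label{cor:scaling}
Assume \eqref{eq:regime} and label rank one. Then $\NC_1^{(L)}\to0$ in posterior probability if and only if $\gamma L^2/N\to\infty$, and in that case
\[
\NC_1^{(L)}=\big(\gamma L^2/N\big)^{-4/5+o(1)} .
\]
If $\gamma L^2/N$ stays bounded, then $1/\NC_1^{(L)}$ is bounded in posterior probability, for every label rank.
\end{corollary}

In the standard parametrization, collapse starts at depth $\sqrt N$, and $\NC_1^{(L)}=N^{-4/5+o(1)}$ at every fixed $L/N>0$. In the mean-field parametrization, $\NC_1^{(L)}=L^{-8/5+o(1)}$ however large the width is.

For comparison, the MAP law of \citet{gawade} for linear networks involves $\mu L/N$, where $\mu$ is the ratio of the target variance to the prior between-class variance. As $\mu\to\infty$ at bounded $L/N$, it gives a compression of $(\mu L/N)^{-1+o(1)}$. The ReLU has two effects. It makes $\mu$ grow like $\gamma L$, and it lowers the exponent from $1$ to $4/5$.

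\paragraph{Input geometry.}
The inputs may have different norms, their kernel may be singular, and the classes need not be linearly separable. No such condition is needed because the prior makes the data linearly independent in a quantitative way: $K^{(l)}\succeq c\,(l\one\one^\top+I_P/l)$ for $1\ll l\ll N$ (Lemma~\ref{lem:prior}). The data affect only the factor $M^{o(1)}$.

\paragraph{Beyond label rank one.}
For label rank at least two, a second direction has to be amplified. A third one is never worth its cost, because a small fraction of the layers suffices to unfold a planar code into any targets. Let $\varrho^{(l)}\in[0,1]$ be the fraction of $\Tr(HK^{(l)}H)$ that lies outside the two largest eigenvalues of $HK^{(l)}H$.

\begin{theorem}[Planar features]
\label{thm:planar}
Assume \eqref{eq:regime}, label rank at least two and $M\to\infty$. Then $L^{-1}\sum_{l=1}^L\varrho^{(l)}\to0$ in posterior probability. If moreover $C\ge4$, there is $c>0$ such that the fraction of layers with $\NC_1^{(l)}+\NC_2^{(l)}\le c$ tends to zero in posterior probability.
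\end{theorem}

This is a Bayesian counterpart of the low-rank bias known for minimizers of deep networks with weight decay \citep{timor,jacot23}. In the deep unconstrained features model, that bias leaves collapse optimal for two classes and destroys its optimality for many classes \citep{sukenik23,sukenik24}. Theorem~\ref{thm:planar} holds also for an exchangeable input kernel. For $C\ge4$, typical posterior samples then break the symmetry between the classes.

\section{Discussion}
\label{sec:discussion}

For binary labels, a geometric decrease of NC1 follows from the ReLU prior and from fitting the training data, with no assumption on the trained weights. Its rate is $\frac4{5L}\log(\gamma L^2/N)$ per layer. Our results are asymptotic at fixed $P$, and they determine the exponent but not the prefactor. They use the critical weight variance $2/N$ and the unpenalized readout bias, which subtracts the large common norm of the features. They describe the equilibrium of Langevin training and say nothing about the time needed to reach it. For label rank at least two, we have not determined whether NC1 alone obeys a geometric law.

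\appendix

\section{The kernel chain}
\label{app:chain}

Constants, including $c>0$ and those implied by $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on the data, $g_0$, $g_b$ and the constants in \eqref{eq:regime}. If $M\to\infty$, we put $\Lambda=\log M$. If $M$ is bounded, $\Lambda$ is any sequence with $\Lambda\to\infty$ and $\Lambda\le\log L$. Log-probabilities are measured on the scale
\[
\Omega=\Lambda^2N/L .
\]
In both cases $\Lambda=O(\log L)$, $\Omega=o(N)$ and $\log N=o(\Omega)$. For the last claim, either $L\le N^{2/3}$ and $\Omega\ge N^{1/3}$, or $M\ge N^{1/3}$ and $\Omega\gtrsim\log^2N$. Factors polynomial in $N$ are therefore $e^{o(\Omega)}$. Since $\Sigma\succeq\kappa I$, Eq.~\eqref{eq:posterior} gives, for every event $E$,
\begin{equation}
\Pi(E)\le e^{o(\Omega)}\,\mathbb P(E)/Z,
\qquad
\Pi(\cH>\Omega)\le e^{-\Omega+o(\Omega)}/Z .
\label{eq:transfer}
\end{equation}

\subsection{Layer averages}

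Let $v_\alpha=v_\alpha^{(l)}\in\R^P$ be the columns of $(K^{(l)})^{1/2}$ and let $\bar e=v_1/|v_1|$. Under the prior, the kernels form the Markov chain
\[
K^{(l+1)}_{\alpha\beta}=g_b+\frac2N\sum_{a=1}^N\phi(\xi_a\cdot v_\alpha)\,\phi(\xi_a\cdot v_\beta),
\]
where each layer uses fresh independent vectors $\xi_a\sim\mathcal N(0,I_P)$. We define $\Pi$ on this probability space by \eqref{eq:posterior}, and write $\E_l$ for the expectation given the steps before $l$.

A \emph{layer average of scale $\beta_l$} is a quantity $X_l=N^{-1}\sum_aG_l(\xi_a)$, where the function $G_l$ is determined by the earlier steps and $|G_l(\xi)|\le\beta_l|\xi|^2$. Its fluctuation is $\widehat X_l=X_l-\E_lX_l$. For $|\lambda|\beta_l\le cN$, expanding the cumulant generating function gives
\begin{equation}
\log\E_le^{\lambda\widehat X_l}=\frac{\lambda^2}{2N}\Big(\Var G_l+O\big(|\lambda|\beta_l^3/N\big)\Big)=O\big(\lambda^2\beta_l^2/N\big).
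\label{eq:mgf}
\end{equation}
By the maximal inequality for nonnegative martingales, for each $j$, with probability at least $1-e^{-x}$,
\begin{equation}
\lambda\sum_{j\le i<l}\widehat X_i\le x+\sum_{j\le i<l}\log\E_ie^{\lambda\widehat X_i}\qquad\text{for all }l\ge j .
\label{eq:ville}
\end{equation}
For bounded scale, \eqref{eq:mgf} gives the first bound below. It implies $\E_l\exp(cN\min(\widehat X_l^2,1))\le e$ for a smaller $c$, and hence the second:
\begin{equation}
\mathbb P(|\widehat X_l|>x)\le2e^{-cNx^2}\ \ (0\le x\le1),
\qquad
\mathbb P\Big(\sum_{l<\ell}\min(\widehat X_l^2,1)>x\Big)\le e^{\ell-cNx}\ \ (x\ge0).
\label{eq:squares}
\end{equation}

For a symmetric matrix $\Gamma$, let $G_\Gamma(\xi)=2\,\xi^\top\Gamma\xi\;\ind{\xi\cdot v_1>0}$. The symmetry $\xi\mapsto-\xi$ and Wick's formula give
\begin{equation}
\E G_\Gamma=\Tr\Gamma,
\qquad
\Cov(G_\Gamma,G_{\Gamma'})=\Tr\Gamma\,\Tr\Gamma'+4\Tr(\Gamma\Gamma').
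\label{eq:cov}
\end{equation}
If $v_\alpha$ and $v_\beta$ make an angle $\theta$, the event that $\xi\cdot v_\alpha$ and $\xi\cdot v_\beta$ have opposite signs has probability $\theta/\pi$ and is independent of $|\xi|$. We call it a \emph{wedge}. Changing a function of size $O(|\xi|^2)$ on a wedge changes its mean, and its covariance with other such functions, by $O(\theta)$. We also use the arc-cosine formula \citep{cho}, with $k=2/(3\pi)$:
\begin{equation}
2\,\E\,\phi(\xi\cdot v_\alpha)\phi(\xi\cdot v_\beta)=|v_\alpha||v_\beta|\big(\cos\theta+J(\theta)\big),
\qquad
J(\theta)=\frac{\sin\theta-\theta\cos\theta}{\pi}=\frac k2\theta^3+O(\theta^5).
\label{eq:arccos}
\end{equation}

\paragraph{A trapping principle.}
Suppose that $|x_l-x_j-\sum_{j\le i<l}\psi_i|\le\zeta$ for all $j\le l$ in some interval, that $|\psi_i|\le\zeta$, and that $\psi_i\le-\omega_i\le0$ whenever $x_i\ge b$. Then
\begin{equation}
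x_l\le\max\Big\{b+2\zeta,\;x_j+\zeta-\sum_{j\le i<l}\omega_i\Big\}.
\label{eq:trap}
\end{equation}
To see this, start the sum at the last $i\in[j,l)$ with $x_i<b$, or at $j$ if there is none. The mirror statement gives lower bounds.

\subsection{Radial and transverse coordinates}
\label{app:coordinates}

Fix $\beta\ne1$ and $l\ge1$. Write $v_\beta=(1+\delta)v_1+v_\beta^\perp$ with $v^\perp_\beta\perp v_1$, and put
\[
q=|v_1|^2,\qquad t=|v_\beta^\perp|^2,\qquad u=t/q,\qquad V=\delta^2+u=|v_\beta-v_1|^2/q .
\]
The kernel entries are positive, so $1+\delta>0$ and all angles are acute. Let $e^\perp=v_\beta^\perp/\sqrt t$, $\xi^\parallel=\xi\cdot\bar e$ and $\xi^\perp=\xi\cdot e^\perp$, and define
\[
R(\xi)=u^{-1/2}\Big[\phi\big((1+\delta)\xi^\parallel+\sqrt u\,\xi^\perp\big)-(1+\delta)\phi(\xi^\parallel)\Big].
\]
Then $|R|\le|\xi^\perp|$, and $R=\xi^\perp\ind{\xi^\parallel>0}$ outside the wedge. If $t=0$, we define $R$ by the latter formula with any unit $e^\perp\perp v_1$. Let $A$, $B$ and $F$ be the layer averages of $2\phi(\xi^\parallel)^2$, $2R^2$ and $2\phi(\xi^\parallel)R$. They have scale $2$. We put $\nu=|\widehat A|+|\widehat B|+|\widehat F|$.

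Since $\phi(\xi\cdot v_\beta)=\sqrt q\,[(1+\delta)\phi(\xi^\parallel)+\sqrt uR]$, one layer acts exactly as follows. With $\epsilon_l=g_b/q_{l+1}$ and $\delta_l^-=\delta_l+\sqrt{u_l}F_l/A_l$,
\begin{align}
q_{l+1}&=A_lq_l+g_b,
&
t_{l+1}&=t_l\big(B_l-F_l^2/A_l\big)+g_b(1-\epsilon_l)(\delta_l^-)^2,
\label{eq:qt}\\
\delta_{l+1}&=(1-\epsilon_l)\delta_l^-,
&
V_{l+1}&=(1-\epsilon_l)\Big(V_l+\frac{2\delta_l\sqrt{u_l}F_l+u_l(B_l-A_l)}{A_l}\Big).
\label{eq:dV}
\end{align}
The angle between $v_1$ and $v_\beta$ satisfies $\tan\theta=\sqrt u/(1+\delta)$. For small $V$, Eq.~\eqref{eq:arccos} therefore gives
\begin{equation}
\E_lA=1,\qquad
\E_lB=1-\frac{2J(\theta)\cos\theta}{\sin^2\theta}=1-k\sqrt u\,\big(1+O(\sqrt V)\big),\qquad
\E_lF=\frac{J(\theta)}{\sin\theta}=O(u).
\label{eq:means}
\end{equation}
The same formulas hold with any other sample as the reference in place of sample $1$.

\section{Geometry of the prior}
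\label{app:prior}

The posterior lives on an event of prior probability $e^{-\Theta(\Omega)}$. We here collect properties of the prior whose failure is even less likely, so that the posterior inherits them.

\subsection{The early layers}

The $1/l$ decay of angles in deep ReLU networks is well known \citep{hayou,linica}. We need a version that includes biases, unequal norms, the smallest eigenvalue and an exponential error probability.

\begin{lemma}
\label{lem:prior}
There are $c>0$ and $\ell_0$ such that for $\ell_0\le\ell\le cN$, with prior probability at least $1-c^{-1}e^{-cN/\ell}$,
\[
K^{(\ell)}\succeq c\,\big(\ell\,\one\one^\top+I_P/\ell\big),
\qquad
|v_\alpha^{(\ell)}|^2\lesssim\ell,
\qquad
|v^{(\ell)}_\alpha-v^{(\ell)}_\beta|^2\lesssim1/\ell\qquad\text{for all }\alpha,\beta .
\]
\end{lemma}

\begin{proof}
\emph{One pair.} Fix $\alpha\ne\beta$. In this proof, let $q_l=K^{(l)}_{\alpha\alpha}$, $\tilde q_l=K^{(l)}_{\beta\beta}$, $\Delta_l=q_l-\tilde q_l$ and $d_l=|v_\alpha-v_\beta|^2$, and let $\theta_l$ be the angle. Note that $d_0>0$. Put $a_{\alpha\beta}=\Delta_0/(2g_b)$, and let $X_{\alpha\beta}$ be the unique positive solution of
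\begin{equation}
kX_{\alpha\beta}^3=X_{\alpha\beta}^2+a_{\alpha\beta}^2 .
\label{eq:cubic}
\end{equation}
Given a small $\eta>0$, we show that $(\ell\theta_\ell)^2=X_{\alpha\beta}^2+O(\eta)$ with the stated probability, with $c$ and $\ell_0$ depending on $\eta$.

We have $q_{l+1}=A_lq_l+g_b$ and likewise $\tilde q_{l+1}=A'_l\tilde q_l+g_b$. Also $d_{l+1}=D_ld_l$ for a layer average $D_l$ of scale $2$. By \eqref{eq:arccos}, $\E_lD_l=1-\chi_l$ with $\chi_l=2\sqrt{q_l\tilde q_l}\,J(\theta_l)/d_l$. Here $0\le\chi_l\le1/2$, because the odd part of $\phi(h)$ is $h/2$. Finally, $\Delta_{l+1}-\Delta_l$ is the fluctuation of a layer average of scale $O(\sqrt{d_l(q_l+\tilde q_l)})$.

Let $\zeta$ be a small constant and $\bar R$ a large one. Consider the event that all partial sums up to $\ell$ of the four sequences
\[
\widehat A_l,\qquad \widehat A'_l,\qquad \widehat D_l/(1-\chi_l),\qquad (\Delta_{l+1}-\Delta_l)\,\ind{d_l(q_l+\tilde q_l)\le\bar R}
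\]
are at most $\zeta$ in absolute value, and that the sums of squares of the first three are at most $\zeta$. By \eqref{eq:ville} with $|\lambda|\asymp N/\ell$ and by \eqref{eq:squares}, this event has the required probability. On it, $q_l=(q_0+g_bl)e^{O(\zeta)}$, the analogous formula holds for $\tilde q_l$, and $2^{-l}\lesssim d_l\lesssim1$. In particular $\theta_l\lesssim l^{-1/2}$. The quantity $\sigma_l=ld_l/g_b$ obeys
\[
\log\sigma_l-\log\sigma_j=\sum_{j\le i<l}\psi_i+O(\zeta),\qquad\psi_i=\log(1+1/i)+\log(1-\chi_i).
\]
We have $d=\Delta^2/(\sqrt q+\sqrt{\tilde q})^2+2\sqrt{q\tilde q}\,(1-\cos\theta)$. It follows that $\chi_l\lesssim\theta_l$ and that
\begin{equation}
\sigma_l\simeq(\Delta_l/2g_b)^2+(l\theta_l)^2,
\qquad
l\chi_l\simeq k(l\theta_l)^3/\sigma_l,
\label{eq:sigma}
\end{equation}
where $\simeq$ means that the ratio tends to $1$ uniformly as $\zeta\to0$ and $l\to\infty$.

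The function $\sigma\mapsto k(\sigma-a_{\alpha\beta}^2)_+^{3/2}/\sigma$ is strictly increasing where it is positive, and it equals $1$ at $\sigma_*=X_{\alpha\beta}^2+a_{\alpha\beta}^2$. We can therefore fix $\zeta$ small and $l_*$ large so that the following holds for $l\ge l_*$ whenever $|\Delta_l-\Delta_0|\le\zeta$:
\[
|\psi_l|\le\eta,\qquad
\psi_l\le-c/l\ \text{ if }\sigma_l\ge e^\eta\sigma_*,\qquad
\psi_l\ge c/l\ \text{ if }\sigma_l\le e^{-\eta}\sigma_* .
\]
As long as the indicator has been $1$, we have $|\Delta_l-\Delta_0|\le\zeta$. Eq.~\eqref{eq:trap} then bounds $\sigma_l$, and so $d_l(q_l+\tilde q_l)$, by a constant independent of $\bar R$. We take $\bar R$ larger than this constant, and by induction the indicator is always $1$. Since $\sum1/l$ diverges, \eqref{eq:trap} and its mirror give $|\log(\sigma_\ell/\sigma_*)|\le3\eta$ for large $\ell$. With \eqref{eq:sigma}, this proves the claim on $\theta_\ell$ and the two upper bounds of the lemma.

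\emph{The smallest eigenvalue.} Put $X_{\alpha\alpha}=0$. Letting $\eta\to0$ with $\ell$ and $N/\ell$ large shows that $X$ is a limit of distance matrices of the points $\ell v_\alpha/|v_\alpha|$. Hence $X_{\alpha\beta}=|p_\alpha-p_\beta|$ for distinct points $p_\alpha\in\R^P$.

These points are affinely independent. Indeed, suppose that $\lambda\ne0$ satisfies $\sum\lambda_\alpha=0$ and $\sum\lambda_\alpha p_\alpha=0$. The function $|p|^3$ is conditionally positive definite of order two \citep[Ch.~8]{wendland}, which means precisely that $\sum\lambda_\alpha\lambda_\beta|p_\alpha-p_\beta|^3>0$ for such $\lambda$ and distinct points. But \eqref{eq:cubic} gives the contradiction
\[
k\sum\lambda_\alpha\lambda_\beta X_{\alpha\beta}^3=-2\Big|\sum\lambda_\alpha p_\alpha\Big|^2-2\Big(\sum\lambda_\alpha\frac{K^{(0)}_{\alpha\alpha}}{2g_b}\Big)^2\le0 .
\]
So the matrix $(-X_{\alpha\beta}^2)$ is positive definite on $\one^\perp$.

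The correlation matrix in layer $\ell$ has entries $1-(X_{\alpha\beta}^2+O(\eta))/(2\ell^2)$. Fix $\eta$ small and split a test vector along $\one$ and $\one^\perp$. This shows that the correlation matrix dominates $c(\one\one^\top+I_P/\ell^2)$ for large $\ell$. With $r_\alpha=|v_\alpha|\asymp\sqrt\ell$, we get $K^{(\ell)}\succeq c(rr^\top+I_P/\ell)$. Finally, $r_\alpha-r_1=O(\ell^{-1/2})$ because $\Delta_\ell=O(1)$, so $\ell(\lambda\cdot\one)^2\lesssim(\lambda\cdot r)^2+|\lambda|^2/\ell$ for all $\lambda$.
\end{proof}

\subsection{The remaining layers}

Put $l_1=\lfloor L/\Lambda^3\rfloor$ and $V_*=\Lambda^6/L^2$. In the coordinates of App.~\ref{app:coordinates}, let
\[
\cA(j,l)=\sum_{j\le i<l}\widehat A_i,\qquad\cB(j,l)=\sum_{j\le i<l}\widehat B_i .
\]

\begin{lemma}
\label{lem:good}
There is an event $\cG$ with $\mathbb P(\cG^c)\le e^{-\Omega}$ on which the following holds for all $\beta\ne1$ and $l_1\le j\le l\le L$.
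\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item $\max_i\nu_i=o(1)$, $\ \sum_i\nu_i^2=O(1)$, and $|\cA(j,l)|+|\cB(j,l)|\lesssim\Lambda\sqrt{(l-j)/L}$.
\item $\big|\sum_{l\le i<L}\sqrt{u_i}\widehat F_i\big|\lesssim\Lambda\big(\max_{i\ge l}\sqrt{u_i}+2^{-L}\big)$.
\item $V_l\lesssim V_*$.
\item $q_l=L\exp\big(\max_{l_1\le i\le l}\cA(i,l)+O(\log\Lambda)\big)$.
\item $t_l\lesssim\Lambda^6L^{-1}\exp\big(\max_{l_1\le i\le l}\cB(i,l)\big)$.
\item $t_l\gtrsim L^{-2}q_ie^{\cB(i,l)}$ for some $i\in[l_1,l]$. If $\beta$ is in the class of sample $1$, then $\NC_1^{(l)}\gtrsim\Lambda^{-6}(q_i/q_l)\,e^{\cB(i,l)}$ for this $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The event $\cG$ is the intersection of $O(L^2)$ events, each of which fails with probability at most $e^{-2\Omega}$. The first is the conclusion of Lemma~\ref{lem:prior} at $\ell=l_1$, for which $N/l_1\ge\Lambda\Omega$. It gives $q_{l_1}\asymp l_1$, $t_{l_1}\asymp1/l_1$ and $V_{l_1}\lesssim V_*$. We always use \eqref{eq:ville} with $x=2\Omega$.

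(a) Use the first bound in \eqref{eq:squares} with $x=L^{-1/4}$ and the second with a large constant $x$. For the sums, use \eqref{eq:ville} with $\lambda=\pm\Lambda N/\sqrt{L(l-j)}$.

(b) For $r=0,\dots,L$, apply \eqref{eq:ville} to $\sqrt{u_i}F_i\ind{\sqrt{u_i}\le2^{-r}}$ with $\lambda=\pm2^r\Lambda N/L$. The corresponding sums are $O(\Lambda2^{-r})$. By (c), whose proof does not use (b), all $u_i$ are at most $1$. Now choose the largest $r$ for which all indicators equal $1$.

(c) Let $\widehat X_i=\big(2\delta_i\sqrt{u_i}\widehat F_i+u_i(\widehat B_i-\widehat A_i)\big)/(V_i+V_*)$. This is the fluctuation of a layer average of scale $O(\sqrt{u_i/(V_i+V_*)})$, and $|\widehat X_i|\lesssim\nu_i$. As long as $V_i\le1/L$, Eqs.~\eqref{eq:dV} and \eqref{eq:means} and the bound $\log x\le x-1$ give
\[
\log\frac{V_{i+1}+V_*}{V_i+V_*}\le\widehat X_i-\frac k4\,\frac{u_i^{3/2}}{V_i+V_*}+O(\nu_i^2).
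\]
We sum this inequality and apply \eqref{eq:ville} with $\lambda=\Omega$ to obtain
\[
\log\frac{V_l+V_*}{V_{l_1}+V_*}\le O(1)+\sum_{l_1\le i<l}\frac{O(\Lambda^2/L)\,u_i-\frac k4u_i^{3/2}}{V_i+V_*}.
\]
Maximizing over $u_i\ge0$ shows that each numerator is at most $O(\Lambda^6/L^3)=O(V_*/L)$. Hence $V_l\lesssim V_*$. Since $V_*=o(1/L)$, induction on $l$ proves (c).

(d) By (a), $\prod_{j\le i<l}A_i\asymp e^{\cA(j,l)}$. Hence $q_l\asymp l_1e^{\cA(l_1,l)}+\sum_{l_1<j\le l}e^{\cA(j,l)}$, which gives the upper bound. Also by (a), $\cA=o(1)$ over windows of length at most $l_1$, so $q_i\gtrsim l_1$ for every $i\ge l_1$. The lower bound follows from $q_l\gtrsim q_ie^{\cA(i,l)}$.

(e) We have $B_i\le e^{\widehat B_i}$, because $\E_iB_i\le1$, and $(\delta_i^-)^2\lesssim V_*$. So $t_{i+1}\le t_ie^{\widehat B_i}+O(V_*)$. Now iterate.

(f) Let $i$ be the last index in $[l_1,l]$ with $u_i\ge L^{-2}$. It exists because $u_{l_1}\asymp l_1^{-2}$. Then $\sum_{i\le j<l}\sqrt{u_j}=O(1)$. By \eqref{eq:qt} and \eqref{eq:means}, $\log(t_{j+1}/t_j)\ge\widehat B_j-O(\sqrt{u_j}+\nu_j^2)$. Together with $t_i\ge q_i/L^2$, this gives the first claim. The second follows from $\Tr(P_WK^{(l)})\ge|v_\beta-v_1|^2/2\ge t_l/2$ and $\Tr(P_BK^{(l)})\le\sum_\alpha|v_\alpha-v_1|^2\lesssim V_*q_l$.
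\end{proof}

\section{Lower bound on the evidence}
\label{app:evidence}

\begin{lemma}
\label{lem:evidence}
Let $M\to\infty$. Then $Z\ge e^{-(1/10+o(1))\Omega}$ for label rank one, and $Z\ge e^{-(1/6+o(1))\Omega}$ for every label rank.
\end{lemma}

We construct a law $Q$ under which the labels are cheap to fit. In each layer, $Q$ amplifies the direction of the current minimum-norm readout. Because this direction is recomputed in every layer, fluctuations do not spoil the fit.

\subsection{The tilted chain}

Let $l_0=\lfloor L/\sqrt\Lambda\rfloor$ and $s\asymp\Lambda/L$, so that $1/l_0=o(s)$ and $l_0/N\to0$. Under $Q$, the vectors $\xi_a$ in step $l$ are conditionally independent, with density proportional to $\exp G_{\Gamma_l}$ relative to $\mathcal N(0,I_P)$. The matrix $\Gamma_l$ is determined by $K^{(l)}$, has norm $O(s)$, and vanishes if $l<l_0$ or $K^{(l)}$ is singular. The conclusion of Lemma~\ref{lem:prior} thus holds at $l_0$ with $Q$-probability tending to one, and we work on that event. Expanding the density gives, for $|G|\lesssim|\xi|^2$,
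\begin{equation}
\E^Q_lG=\E G+\Cov(G,G_{\Gamma_l})+O(s^2),
\qquad
\mathrm{KL}(Q\|\mathbb P)=N\,\E^Q\sum_{l<L}\Big(\tfrac12\Var G_{\Gamma_l}+O(s^3)\Big).
\label{eq:tilt}
\end{equation}
In particular $\E^Q\Tr K^{(L)}\lesssim Le^{O(sL)}$, so $\det\Sigma\le L^{O(1)}$ with $Q$-probability tending to one. Every event $E$ satisfies $Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(Q\|\mathbb P)+\log2$. Therefore,
\begin{equation}
\text{if }\cH\lesssim N/L\text{ with $Q$-probability tending to one, then }\log Z\ge-\mathrm{KL}(Q\|\mathbb P)-o(\Omega).
\label{eq:entropy}
\end{equation}

In this appendix, fluctuations and the symbols $O_P$ and $o_P$ refer to $Q$. A fluctuation of bounded scale has second moment $O(1/N)$ and fourth moment $O(1/N^2)$. Since $L=O(N)$, its largest value is $o_P(1)$. By Doob's inequality its largest partial sum is $O_P(1)$, and so is its sum of squares. Over a given window of $l_0$ layers, both are $o_P(1)$.

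\paragraph{Growth rates.}
For a unit vector $e$, let $\rho_l(e)=\Tr\Gamma_l+4e^\top\Gamma_le$. Let $S^-$ be the sum of $(2/N)\xi_a\xi_a^\top$ over the neurons that are active on every sample. Let $S^+$ be the same sum over the neurons that are active on at least one sample. If all angles are $o(s)$, then \eqref{eq:cov}, \eqref{eq:tilt} and the wedge estimate give $e^\top(\E_l^QS^\pm)e=1+\rho_l(e)+o(s)$.

For $y'\in\R^P\setminus\{0\}$, define
\[
m_l(y')=\frac1{y'^\top(K^{(l)})^{-1}y'},\qquad e_l(y')=\sqrt{m_l(y')}\,(K^{(l)})^{-1/2}y' .
\]
Then $e_l(y')$ is a unit vector with $e_l(y')\cdot v_\alpha=\sqrt{m_l(y')}\,y'_\alpha$, and $K^{(l)}\succeq m_l(y')\,y'y'^\top$. Dropping the bias and all neurons that are inactive on some sample gives $K^{(l+1)}\succeq(K^{(l)})^{1/2}S^-(K^{(l)})^{1/2}$. With $e=e_l(y')$, it follows that
\[
\log\frac{m_{l+1}(y')}{m_l(y')}\ge-\log\big(e^\top(S^-)^{-1}e\big)\ge e^\top(S^--I)e-O(\|S^--I\|^2).
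\]

Next fix $\tilde y\in\R^P$ with $\tilde y=\one+O(1/l_0)$. Put $r_\beta=v_\beta/\tilde y_\beta-v_1/\tilde y_1$ and $T_l=1/l_0+\sum_\beta|r_\beta^{(l)}|^2$. Each $r_\beta$ is orthogonal to $e_l(\tilde y)$. As $\phi$ is $1$-Lipschitz and positively homogeneous,
\[
|r_\beta^{(l+1)}|^2\le r_\beta^\top S^+r_\beta+O(l_0^{-2}),\qquad K^{(l+1)}_{\alpha\alpha}\le v_\alpha^\top S^+v_\alpha+g_b .
\]
Suppose that $\Gamma_i\succeq0$, and let $\rho_i^\perp$ be the maximum of $\rho_i(e)$ over unit vectors $e\perp e_i(\tilde y)$. We sum the preceding inequalities over $l_0\le i<l$, using $\log x\le x-1$ for $T_l$ and for $K^{(l)}_{\alpha\alpha}+l_0$. As long as the angles have been $o(s)$, we obtain, uniformly in $l$,
\begin{equation}
\begin{aligned}
\log\big(m_l(y')/m_{l_0}(y')\big)&\ge\textstyle\sum_i\big(\rho_i(e_i(y'))-o(s)\big)-O_P(1),\\
\log\big(T_l/T_{l_0}\big)&\le\textstyle\sum_i\big(\rho_i^\perp+o(s)\big)+O_P(1),\\
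\log\big(K^{(l)}_{\alpha\alpha}/l_0\big)&\le\textstyle\sum_i\big(\max_e\rho_i(e)+o(s)\big)+O_P(1).
\end{aligned}
\label{eq:rates}
\end{equation}
The kernels remain invertible, because $\|S^--I\|=o_P(1)$ uniformly.

\paragraph{The angles stay small.}
Since $|v_\beta/\tilde y_\beta|^2\ge m_l(\tilde y)$, all squared angles are $O(T_l/m_l(\tilde y))$. Lemma~\ref{lem:prior} gives $m_{l_0}(\tilde y)\gtrsim l_0$ and $T_{l_0}\lesssim1/l_0$. Stop the chain when $T_l/m_l(\tilde y)$ first exceeds $\sqrt\Lambda/l_0^2=o(s^2)$. Up to and including that time, \eqref{eq:rates} applies. If
\begin{equation}
\rho_i(e_i(\tilde y))\ge\rho_i^\perp+cs ,
\label{eq:gap}
\end{equation}
it gives $T_l/m_l(\tilde y)=O_P(l_0^{-2})$. With probability tending to one, the chain is then never stopped, and \eqref{eq:rates} holds throughout.

\subsection{Label rank one}

Write $HY=y\,a^\top$ with a unit vector $a$. Then $\cH$ equals the ridge cost of the scalar targets $y\in\R^P$. Fix $\eta>0$ and choose
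\[
\tilde y=\one+y/l_0,\qquad\Gamma_l=s\,e_l(\tilde y)e_l(\tilde y)^\top,\qquad s=(1+\eta)\Lambda/(5L).
\]
Then $\rho_l(e_l(\tilde y))=5s$ and $\rho_l^\perp=s$, so \eqref{eq:gap} holds. By \eqref{eq:rates}, $m_L(\tilde y)\ge l_0M$ with probability tending to one. The readout $w=l_0e_L(\tilde y)/\sqrt{m_L(\tilde y)}$ with bias $-l_0$ fits $y$ exactly. Hence $2\cH\le\gamma l_0/M\le N/L$. Since $\Var G_{\Gamma_l}\le5s^2$, the relative entropy is at most $((1+\eta)^2/10+o(1))\Omega$. Apply \eqref{eq:entropy} and let $\eta\to0$.

\subsection{Arbitrary label rank}

We amplify two directions and then let the nonlinearity unfold the features into a simplex. Fix a small $\eta>0$, and put $s=\Lambda/((6-23\eta)L)$ and $l_2=\lfloor(1-2\eta)L\rfloor$. All statements below hold with $Q$-probability tending to one.

\paragraph{Layers $l_0\le l<l_2$.}
Take $\tilde y=\one$ and $y^\circ=(1,2,\dots,P)^\top$. Let $E_l$ be the orthogonal projector onto the plane spanned by $e_l(\one)$ and $e_l(y^\circ)$, and choose $\Gamma_l=sE_l+\eta s\,e_l(\one)e_l(\one)^\top$. Then
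\[
\rho_l(e_l(\one))=\max_e\rho_l(e)=(6+5\eta)s,\qquad\rho_l(e_l(y^\circ))\ge(6+\eta)s=\rho_l^\perp .
\]
So \eqref{eq:gap} holds. Lemma~\ref{lem:prior} gives $m_{l_0}(y^\circ)\gtrsim1/l_0$. By \eqref{eq:rates} and $m(\one)\le K_{\alpha\alpha}$, in layer $l_2$ we have
\[
m(\one),\ K_{\alpha\alpha}=L\,e^{(6+5\eta)sl_2+o(\Lambda)},\qquad m(y^\circ)\ge L^{-1}e^{(6+\eta)sl_2-o(\Lambda)} .
\]
Since $2K\succeq m(\one)\one\one^\top+m(y^\circ)y^\circ y^{\circ\top}$, every principal $2\times2$ minor of $K$ is at least $m(\one)m(y^\circ)/4$. We now use the coordinates of App.~\ref{app:coordinates} for every pair $(\alpha,\beta)$, with $\alpha$ as the reference. The variable $u$ is this minor divided by $K_{\alpha\alpha}^2$. Hence
\[
u_{l_2}\ge L^{-2}e^{-4\eta sL-o(\Lambda)},\qquad V_{l_2}\lesssim T_{l_2}/m_{l_2}(\one)=o(s^2).
\]

\paragraph{Layers $l_2\le l<L$.}
Choose $\Gamma_l=-s\,\bar e\bar e^\top$. As long as $V\le1/L$ for all pairs, Eqs.~\eqref{eq:cov}, \eqref{eq:means} and \eqref{eq:tilt} give
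\[
\E^Q_lA=1-5s+o(s),\qquad\E^Q_lB=1-(k+o(1))\sqrt u-s+o(s),\qquad\E^Q_lF=O(u+s).
\]
By \eqref{eq:dV}, each increment of $\log V$ is at most $O(s+\nu^2)$ plus a fluctuation of bounded scale. Hence $V\le L^{-2}M^{O(\eta)}$. For small $\eta$ this is below $1/L$, so these estimates hold up to layer $L$. Throughout this range we also have $q_l\ge Le^{(6-22\eta)sL-o(\Lambda)}\ge LM$, and so $\epsilon_l\lesssim1/(LM)$.

By \eqref{eq:qt}, $u_{l+1}=(1-\epsilon_l)\big[u_l(B_l-F_l^2/A_l)/A_l+\epsilon_l(\delta_l^-)^2\big]$. We claim that
\begin{equation}
\log(u_{l+1}/u_l)=(4+o(1))s-(k+o(1))\sqrt{u_l}+\widehat B_l-\widehat A_l+O(\nu_l^2).
\label{eq:unfold}
\end{equation}
Dropping the term $\epsilon_l(\delta_l^-)^2$ proves this as a lower bound. The drift is positive for small $u$, so $u_l\ge L^{-2}M^{-\eta}$ throughout, by the argument for \eqref{eq:trap}. The dropped term therefore has relative size at most $M^{-1+O(\eta)}/L=o(s)$, which proves \eqref{eq:unfold}.

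The drift in \eqref{eq:unfold} is at least $3s$ when $k\sqrt u\le s/2$, and it is negative when $k\sqrt u\ge5s$. Moreover, $3s(L-l_0-l_2)=(6\eta-o(1))sL$ exceeds the initial deficit $\log(s^2/u_{l_2})\le4\eta sL+o(\Lambda)$. Thus \eqref{eq:trap} and its mirror, with $\zeta=O_P(1)$, give $\log(u/s^2)=O_P(1)$ in layer $L-l_0$. In the last $l_0$ layers we may take $\zeta=o_P(1)$, while $sl_0\to\infty$. A second application gives $k\sqrt{u_L}=(4+o_P(1))s$ for every pair.

All angles in layer $L$ are therefore $(1+o_P(1))\theta_*$, where $\theta_*=4s/k$. The correlation matrix equals $(1-\theta_*^2/2)\one\one^\top+(\theta_*^2/2)(I_P+o_P(1))$. So $K^{(L)}\succeq cLMs^2I_P\succeq(M/L)I_P$, and $\cH\lesssim\gamma L/M=N/L$. By \eqref{eq:cov}, $\Var G_{\Gamma_l}\le(12+O(\eta))s^2$ in every layer. The relative entropy is thus at most $(1/6+O(\eta))\Omega$. Applying \eqref{eq:entropy} and letting $\eta\to0$ completes the proof of Lemma~\ref{lem:evidence}. \qed

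\section{Proof of Theorem~\ref{thm:geometric}}
\label{app:geometric}

We first show that the labels force the squared norm to grow by the factor $M$. This growth alone costs as much as Lemma~\ref{lem:evidence} allows, which determines the growth in all other directions. We then locate the labels in the features.

\subsection{The norm must grow}
\label{app:norm}

This step holds for every label rank. By \eqref{eq:transfer} and Lemmas~\ref{lem:good} and \ref{lem:evidence}, the event $\cG\cap\{\cH\le\Omega\}$ has posterior probability tending to one, and we work on it. Let $W$ be the minimizer in \eqref{eq:ridge}. We have $\Omega/\gamma=\Lambda^2L/M$ and $\kappa\Omega\le\Lambda^2/M$, so
\begin{equation}
\|W\|_F^2\le\frac{2\Lambda^2L}{M},
\qquad
Y_\beta-Y_1=W(v_\beta-v_1)+O(\Lambda M^{-1/2}),
\qquad
v_\beta-v_1=\delta_Lv_1+v_\beta^\perp,
\label{eq:fit}
\end{equation}
with all vectors in layer $L$. Choosing $\beta$ with $Y_\beta\ne Y_1$ gives $q_LV_L\gtrsim M/(\Lambda^2L)$. Lemma~\ref{lem:good}(c) then yields $q_L\gtrsim LM/\Lambda^8$. By Lemma~\ref{lem:good}(d),
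\begin{equation}
\cA(j,L)\ge\Lambda-o(\Lambda)\qquad\text{for some }j\ge l_1 .
\label{eq:must}
\end{equation}

\subsection{Radial and transverse growth rates}

Now let the label rank be one. We claim that, uniformly in $l\ge l_1$ and $\beta$, in posterior probability,
\begin{equation}
\cA(l_1,l)=\frac lL\Lambda+o(\Lambda),\qquad\cB(l_1,l)=\frac l{5L}\Lambda+o(\Lambda).
\label{eq:profiles}
\end{equation}
Fix $0<\eta\le1/2$, a choice $\sigma\in\{\eta,-\eta\}$, indices $j,l\ge l_1$, and $X\in\{A,B\}$. For $i\ge l_1$, consider the layer average
\[
\ind{V_i\le1/L}\,\big(\ind{i\ge j}A_i+\sigma\,\ind{i<l}X_i\big).
\]
The function averaged in $A$ is $G_{\bar e\bar e^\top}$, and the one averaged in $B$ equals $G_{e^\perp e^{\perp\top}}$ outside the wedge. By \eqref{eq:cov}, up to $o(1)$ both have variance $5$ and their covariance is $1$. Put $c_A=5$ and $c_B=1$. The combined function then has variance at most
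\[
5+2\sigma c_X\ind{i<l}+5\eta^2+o(1).
\]
This bound also holds for $i<j$ and when the first indicator vanishes, because $5+2\sigma c_X\ge0$.

Apply \eqref{eq:mgf} and \eqref{eq:ville} with $\lambda=\Lambda N/(5L)$ and $x=(1/10+\eta^2)\Omega$, and divide by $\lambda\Lambda=\Omega/5$. This gives
\[
\frac{\cA(j,L)}\Lambda+\frac\sigma\Lambda\sum_{l_1\le i<l}\widehat X_i\le1+\frac{\sigma c_Xl}{5L}+\frac{11}2\eta^2+o(1).
\]
The prior probability that this fails for some choice of $\sigma,j,l,\beta,X$ is at most $e^{-(1/10+\eta^2-o(1))\Omega}$. By \eqref{eq:transfer} and Lemma~\ref{lem:evidence}, the posterior probability of failure tends to zero. We insert the index $j$ from \eqref{eq:must} and use both signs of $\sigma$ to get
\[
\Big|\frac1\Lambda\sum_{l_1\le i<l}\widehat X_i-\frac{c_Xl}{5L}\Big|\le6\eta .
\]
As $\eta$ is arbitrary, \eqref{eq:profiles} follows. Lemma~\ref{lem:good}(d) and (e) now give, uniformly in $l\ge l_1$,
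\begin{equation}
q_l=L\,M^{l/L+o(1)},\qquad t_l\le L^{-1}M^{l/(5L)+o(1)},\qquad\sqrt{u_l}\le L^{-1}M^{-2l/(5L)+o(1)} .
\label{eq:sizes}
\end{equation}
Lemma~\ref{lem:good}(f) gives $\NC_1^{(l)}\ge M^{-4(l-i)/(5L)-o(1)}\ge M^{-4l/(5L)-o(1)}$. This is the lower bound in \eqref{eq:law}.

\subsection{The radial coordinate carries the label}

By \eqref{eq:dV}, \eqref{eq:means} and Lemma~\ref{lem:good}(c),
\[
\delta_{i+1}-\delta_i=\sqrt{u_i}\,\widehat F_i+O\big(\sqrt{u_i}\,(\nu_i^2+V_*)+\sqrt{V_*}/q_{i+1}\big).
\]
We sum over $l\le i<L$ and use Lemma~\ref{lem:good}(a) and (b), Eq.~\eqref{eq:sizes} and $LV_*=o(1)$. The result is
\begin{equation}
|\delta_L-\delta_l|\le L^{-1}M^{-2l/(5L)+o(1)} .
\label{eq:frozen}
\end{equation}

Write $HY=ya^\top$ with a unit vector $a$, and put $w=W^\top a$ and $\omega=w\cdot v_1^{(L)}$. By \eqref{eq:fit} and \eqref{eq:sizes}, $|\omega|\le LM^{o(1)}$ and $|w|\sqrt{t_L}\le M^{-2/5+o(1)}$. Hence $y_\beta-y_1=\omega\,\delta_L+O(M^{-2/5+o(1)})$. Combining this with \eqref{eq:frozen} and the bound on $\sqrt{u_l}$ gives, in every layer $l\ge l_1$,
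\[
\frac{\omega}{\sqrt{q_l}}\big(v_\beta^{(l)}-v_1^{(l)}\big)=\omega\,\delta_l\,\bar e+\omega\sqrt{u_l}\,e^\perp=(y_\beta-y_1)\,\bar e+O\big(M^{-2l/(5L)+o(1)}\big).
\]
The vector $y$ is centered, nonzero and constant on classes. For $l\ge\eta L$ the error tends to zero, so $\omega\ne0$. The vectors on the left have a between-class sum of squares tending to $|y|^2>0$, and a within-class sum of squares at most $M^{-4l/(5L)+o(1)}$. Since NC1 is invariant under translation and scaling, this is the upper bound in \eqref{eq:law}. \qed

\section{Proof of Corollary~\ref{cor:scaling}}

If $M\to\infty$, apply Theorem~\ref{thm:geometric} with $l=L$. Otherwise $M$ is bounded along a subsequence, so it remains to prove the last statement.

Let $M$ be bounded. Then $L\lesssim\sqrt N$, and Lemma~\ref{lem:prior} applies with $\ell=L$. On its event, $\det\Sigma\le L^{O(1)}$ and $\cH\lesssim\gamma L=MN/L=o(\Omega)$. Hence $Z\ge e^{-o(\Omega)}$, and $\Pi(\cG)\to1$ by \eqref{eq:transfer}. On $\cG$, parts (a), (d) and (f) of Lemma~\ref{lem:good} give $\NC_1^{(L)}\ge e^{-O(\Lambda)}$. This holds for every sequence $\Lambda\to\infty$ with $\Lambda\le\log L$, however slowly it grows. So $1/\NC_1^{(L)}$ is bounded in posterior probability. \qed

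\section{Proof of Theorem~\ref{thm:planar}}

We work on the event of App.~\ref{app:norm}, so that \eqref{eq:fit} and \eqref{eq:must} hold. Displaying the dependence on $\beta$, put
\[
\bar t_l=\sum_{\beta\ne1}t_{\beta,l},\qquad X_l=\frac1{\bar t_l}\sum_{\beta\ne1}t_{\beta,l}B_{\beta,l},\qquad\Theta_l=\frac1{\bar t_l}\sum_{\beta\ne1}v_\beta^\perp v_\beta^{\perp\top}.
\]
By Lemma~\ref{lem:good}(f), $\bar t_l>0$ for $l\ge l_1$. We have $\Theta_l\succeq0$, $\Tr\Theta_l=1$ and $\Theta_l\bar e=0$.

\paragraph{The transverse variance must grow.}
The matrix with rows $Y_\beta-Y_1$ has rank at least two, while the matrix with rows $\delta_{\beta,L}Wv_1$ has rank at most one. So \eqref{eq:fit} forces $\|W\|_F^2\,\bar t_L\gtrsim1$, and hence $\bar t_L\gtrsim M/(\Lambda^2L)$. As in Lemma~\ref{lem:good}(e), $\bar t_{i+1}\le\bar t_ie^{\widehat X_i}+O(V_*)$. Therefore
\begin{equation}
\sum_{j'\le i<L}\widehat X_i\ge\Lambda-o(\Lambda)\qquad\text{for some }j'\ge l_1 .
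\label{eq:must2}
\end{equation}

\paragraph{It grows in one direction.}
For fixed $j,j'\ge l_1$, consider the layer average $\ind{i\ge j}A_i+\ind{i\ge j'}X_i$ for $i\ge l_1$. We replace it by zero unless $\bar t_i>0$ and $V_{\beta,i}\le1/L$ for all $\beta$. Outside the wedges, the function averaged in $X_i$ is $G_{\Theta_i}$. By \eqref{eq:cov}, the combined function has variance at most $8+4\Tr\Theta_i^2+o(1)$, whichever indicators are active.

Apply \eqref{eq:mgf} and \eqref{eq:ville} with $\lambda=\Lambda N/(6L)$ and $x=(1/6+\eta)\Omega$. By \eqref{eq:transfer} and Lemma~\ref{lem:evidence}, the resulting inequality holds for all $j$ and $j'$ with posterior probability tending to one. For the indices in \eqref{eq:must} and \eqref{eq:must2}, it reads
\[
\frac\Omega3\le\frac\Omega{72L}\Big(12L-4\sum_{l_1\le i<L}\big(1-\Tr\Theta_i^2\big)\Big)+\Big(\frac16+\eta+o(1)\Big)\Omega .
\]
Thus $L^{-1}\sum_i(1-\Tr\Theta_i^2)\le18\eta+o(1)$.

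Consider the plane spanned by $v_1$ and a top eigenvector of $\Theta_i$. The squared distances of the vectors $v_\alpha$ from this plane sum to $\bar t_i(1-\lambda_{\max}(\Theta_i))\le\bar t_i(1-\Tr\Theta_i^2)$. The best affine plane does at least as well, and $\bar t_i\le\sum_\beta|v_\beta-v_1|^2\le P\Tr(HK^{(i)}H)$. Hence $\varrho^{(i)}\le P(1-\Tr\Theta_i^2)$. Since $l_1=o(L)$ and $\eta$ is arbitrary, $L^{-1}\sum_l\varrho^{(l)}\to0$.

\paragraph{Planar features are not collapsed.}
Take any sequence of kernels with $\NC_1+\NC_2\to0$, normalized so that $\Tr(HKH)=1$. The centered class means sum to zero, so the vector of their norms lies in the kernel of their cosine matrix. This matrix converges to that of the regular simplex, whose kernel is spanned by $\one_C$. The norms are therefore asymptotically equal. Together with $\Tr(P_WK)\to0$, this gives $HKH\to P_B/(C-1)$. For $C\ge4$, it follows that $\varrho\to(C-3)/(C-1)\ge1/3$. So there is $c>0$ such that $\NC_1+\NC_2\le c$ implies $\varrho\ge1/4$. The second claim of the theorem now follows from the first. \qed

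\end{document}
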